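# A Note on Preconditioned Inverse Iteration with Indefinite Shifts

Claude

*Autonomous unpublished manuscript*

SUMMARY

Let A be a real symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let the fixed shift σ not be an eigenvalue. Exact inverse iteration decreases the Rayleigh quotient whenever $\sigma<(\lambda_1+\lambda_2)/2$. We show that this midpoint is a sharp barrier for preconditioned inverse iteration with unit step length. If $(\lambda_1+\lambda_2)/2<\sigma<(\lambda_{n-1}+\lambda_n)/2$, then there are symmetric preconditioners, arbitrarily close to $(A-\sigma I)^{-1}$, for which an open set of starting vectors is attracted by a cycle. If $\lambda_1<\sigma<(\lambda_1+\lambda_2)/2$, then cycles can still occur, but every sufficiently accurate preconditioner gives convergence from almost every starting vector. In the norm induced by $|A-\sigma I|$, the largest relative error that guarantees this has the exact order $(1-\rho)^2$, where ρ is the convergence factor of the exact iteration. The constants depend neither on the matrix nor on its dimension.

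KEY WORDS: Symmetric eigenvalue problem; Preconditioned inverse iteration; Rayleigh quotient; Indefinite shift; Attracting cycle.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, with orthonormal eigenvectors $x_i$ and eigenvalues $\lambda_1\le\dots\le\lambda_n$, counted with multiplicity. Throughout, σ is a real number which is not an eigenvalue. Inverse iteration applies $(A-\sigma I)^{-1}$ repeatedly to a starting vector. Its progress can be measured by the Rayleigh quotient

$$\lambda(x)=\frac{(x,Ax)}{(x,x)}.$$

For positive definite A and $0\le\sigma<\lambda_1$, Neymeyr [1] proves sharp bounds on the decrease of λ in one step. He notes that they persist for $\lambda_1<\sigma<(\lambda_1+\lambda_2)/2$, and he shows by an example that the descent property can fail for indefinite matrices [1, Remarks 2.3 and 2.5].

The interest of the descent property is that it can survive inexact solves. If only an approximation T of $(A-\sigma I)^{-1}$ is available, one uses *preconditioned inverse iteration*

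$$x^{(k+1)}=f(x^{(k)}),\qquad f(x)=x-T\bigl(Ax-\lambda(x)x\bigr). \tag{1}$$

For the exact inverse, $f(x)=(\lambda(x)-\sigma)(A-\sigma I)^{-1}x$ is a scaled step of inverse iteration; compare the residual inverse iteration of Neumaier [2]. Since f is homogeneous, the iterates may be normalized freely. Convergence and periodicity always refer to their directions.

For $\sigma<\lambda_1$ and a symmetric preconditioner whose relative error in the energy norm is below one, (1) decreases the Rayleigh quotient. Sharp estimates are due to Knyazev and Neymeyr [3]; see Yserentant [4] for general errors. Alimisis, Kressner, Shao and Vandereycken [5] relax the condition on the starting vector for a variant of (1), again with a positive definite preconditioner. Analyses which admit indefinite shifted systems, such as [2, 6, 7, 8], concern convergence rates or suitably good starting vectors. We know of no earlier global convergence theory for (1) with an inexact inverse and a shift between $\lambda_1$ and $\lambda_n$.

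The closest global results concern the Rayleigh quotient iteration with exact solves. Batterson and Smillie show that it converges from almost every start for symmetric matrices [9], and that it can fail on open sets for nonsymmetric ones [10].

## 2. Cycles and convergence for preconditioned inverse iteration

Our aim is to find out how far the shift can be moved into the spectrum before (1) loses the global convergence of inverse iteration. We measure the error of the preconditioner by

$$\gamma(T)=\|I-T(A-\sigma I)\|_{|A-\sigma I|}. \tag{2}$$

This is the operator norm induced by $(x,|A-\sigma I|x)^{1/2}$, where $|\cdot|$ is the matrix absolute value. For $\sigma<\lambda_1$ it is the usual measure.

Borrowing a term from Smale [11], we call (1) *generally convergent* if, for Lebesgue almost every starting vector, all iterates are nonzero and their angle to some eigenspace of A tends to zero. The *critical tolerance* is

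$$\gamma_*(A,\sigma)=\inf\{\gamma(T);\ \text{(1) is not generally convergent}\}.$$

Why should a very accurate preconditioner cause any difficulty? The exact step vanishes on the level set $\lambda(x)=\sigma$. Near this set the error of T determines the next direction, however small the error is. The set is empty if $A-\sigma I$ is definite. Otherwise the iterates may have to cross it.

Theorems 2.1 and 2.3 show that

$$\gamma_*(A,\sigma)=0\qquad\text{for}\quad \frac{\lambda_1+\lambda_2}{2}<\sigma<\frac{\lambda_{n-1}+\lambda_n}{2}, \tag{3}$$

and that

$$\kappa(1-\rho)^2\le\gamma_*(A,\sigma)\le\frac{(1-\rho)^2}{1+\rho}\qquad\text{for}\quad \lambda_1<\sigma<\frac{\lambda_1+\lambda_2}{2}. \tag{4}$$

Here $\kappa>0$ is an absolute constant and $\rho=(\sigma-\lambda_1)/(\lambda_2-\sigma)$. Replacing $(A,\sigma,T)$ by $(-A,-\sigma,-T)$ leaves f unchanged and gives the counterpart of (4) at the upper end of the spectrum. At the two midpoints themselves the exact iteration already fails to converge. Thus all admissible shifts between $\lambda_1$ and $\lambda_n$ are covered.

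**Theorem 2.1.** *Let A be real symmetric, let σ not be an eigenvalue, and assume*

$$\lambda_1+\lambda_2<2\sigma<\lambda_{n-1}+\lambda_n.$$

*For every $\gamma>0$ there is a symmetric T with $\gamma(T)<\gamma$, differing from $(A-\sigma I)^{-1}$ by a matrix of rank two, for which (1) has a cycle $z_+,z_-$ of period two with $\lambda(z_\pm)=\sigma$. This cycle contains no eigenvector and attracts a nonempty open set of starting vectors.*

*An attracting cycle without eigenvectors persists under all sufficiently small perturbations of T and of the symmetric matrix A.*

**Remark 2.2.** *On the open set in Theorem 2.1 the Rayleigh quotients converge to σ, while the residuals of the normalized iterates do not tend to zero. Hence the residual cannot be bounded by the difference of consecutive Rayleigh quotients, as it is for the exact definite iteration in [1, Lemma 2.4].*

*The two midpoints have a geometric meaning. The construction uses two almost orthogonal vectors on the level set $\lambda(x)=\sigma$. By Ky Fan's trace principle, the Rayleigh quotients of two orthogonal vectors have a sum between $\lambda_1+\lambda_2$ and $\lambda_{n-1}+\lambda_n$.*

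*Proof.* After a shift and possibly a change of sign, we have $\sigma=0$ and $\lambda_1+\lambda_n\ge0$. Then $\alpha=-\lambda_1$ is positive and $\lambda_2<\alpha\le\lambda_n$. Choose β with $\max(\lambda_2,0)<\beta<\alpha$, and a unit vector $v\in\operatorname{span}\{x_2,x_n\}$ with $\lambda(v)=\beta$. The unit vectors

$$z_\pm=\frac{\sqrt\beta\,x_1\pm\sqrt\alpha\,v}{\sqrt{\alpha+\beta}}$$

are linearly independent and satisfy

$$(z_\pm,Az_\pm)=0,\qquad \tau:=(z_+,Az_-)=-\frac{2\alpha\beta}{\alpha+\beta},\qquad (z_+,z_-)=\frac{\beta-\alpha}{\alpha+\beta}.$$

They are not eigenvectors, since A is nonsingular. Define

$$T=A^{-1}-\varepsilon S,\qquad S=z_+z_+^T+z_-z_-^T,\qquad \varepsilon=\frac1\beta-\frac1\alpha.$$

Then $I-TA=\varepsilon SA$ tends to zero as $\beta\to\alpha$. The value of ε has been chosen so that

$$\varepsilon\tau=2(z_+,z_-). \tag{5}$$

We have $f(x)=\varepsilon SAx+\lambda(x)Tx$ and $SAz_\pm=\tau z_\mp$. Therefore $f(z_\pm)=\varepsilon\tau z_\mp\neq0$, which gives the cycle.

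Since $\nabla\lambda(z_\pm)=2Az_\pm$, the derivative of f in a direction ξ is

$$f'(z_\pm)\xi=(Az_\pm,\xi)\,w_\pm+\varepsilon(Az_\mp,\xi)\,z_\mp,\qquad w_\pm=\varepsilon z_\pm+2Tz_\pm.$$

The second term is parallel to $f(z_\pm)$. It does not contribute to the derivative of the map induced by f on projective space. That derivative is thus represented by $\xi\mapsto(Az_\pm,\xi)w_\pm$. By (5),

$$(Az_-,w_+)=\varepsilon\tau+2(z_-,z_+)-2\varepsilon(SAz_-,z_+)=2(z_-,z_+)-\varepsilon\tau=0.$$

Consequently, the projective map induced by $f\circ f$ has derivative zero at its fixed point $z_+$. It is a strict contraction of a small closed ball about $z_+$ into the interior of that ball. The same holds for every map which is sufficiently close in the $C^1$ sense. If the ball is small enough, neither it nor its image under f contains an eigenvector, also after a small perturbation of A and T. □

Below the midpoint, cycles remain possible for arbitrarily accurate preconditioners. However, they can then capture only a null set of starting vectors.

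**Theorem 2.3.** *There is an absolute constant $\kappa>0$ with the following property. Let A be real symmetric, let $\lambda_1<\sigma<(\lambda_1+\lambda_2)/2$, and put $\rho=(\sigma-\lambda_1)/(\lambda_2-\sigma)\in(0,1)$.*

*(a) Let T be any real matrix with $\gamma(T)\le\kappa(1-\rho)^2$. Then, for almost every starting vector, the iterates of (1) are nonzero and converge in direction to $x_1$.*

*(b) Let $0<\gamma<(1-\rho)/(1+\rho)$. The symmetric matrix*

$$T=(I-\gamma x_1x_1^T)(A-\sigma I)^{-1} \tag{6}$$

*satisfies $\gamma(T)=\gamma$, and (1) has a cycle of period two which contains no eigenvector. If also $\gamma>(1-\rho)^2/(1+\rho)$, then the iterates converge to such a cycle for all starting vectors in a nonempty open set.*

**Remark 2.4.** *For the preconditioner (6), however small γ is, no function of the direction of x decreases strictly at every step taken from a vector which is not an eigenvector. So (a) cannot come from a descent argument of the kind used in [1, 3]. We use invariant cones and symbolic coding instead. These are standard devices of hyperbolic dynamics [12], but no result of that theory is needed.*

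We first introduce coordinates. For the rest of the paper, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, adjoints and gradients refer to the inner product

$$\langle x,z\rangle=(x,|A-\sigma I|z)/(\sigma-\lambda_1).$$

We write $x=sx_1+y$ with $y\perp x_1$ as $x=(s,y)$, and denote the two parts of a vector z by $z_s$ and $z_y$. Then

$$B:=(\sigma-\lambda_1)(A-\sigma I)^{-1}=\operatorname{diag}(-1,C),\qquad 0<C\le\rho I,$$

$$\nu(x):=\frac{\lambda(x)-\sigma}{\sigma-\lambda_1}=\frac{\|y\|^2-s^2}{s^2+m},\qquad m=\langle y,Cy\rangle.$$

Put $E=I-T(A-\sigma I)$, so that $\|E\|=\gamma(T)$. The iteration takes the form

$$f(x)=Ex+\nu(I-E)Bx. \tag{7}$$

Where $\nu\ne0$ we put $\mu=1/\nu$ and also use the rescaled map

$$F(x)=\mu f(x)=Bx+E(\mu x-Bx). \tag{8}$$

Let

$$g=1-\rho,\qquad H=1+g/10.$$

Note that $\rho H\le1-0.9g$. *All constants implied by $O(\cdot)$ below are absolute.* In particular, they do not depend on κ, ρ, A or n. We make finitely many smallness assumptions on κ.

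The next lemma describes how normal vectors are transported backward by one step.

**Lemma 2.5.** *Let A and σ be as in Theorem 2.3, and let $\gamma=\gamma(T)\le\kappa g^2$ with κ sufficiently small. Let $x=(h,y)$ with $\|y\|=1$ and $|h|\le H$. Let $\ell'=(1,p')$ satisfy $\|p'\|\le H$ and $\langle\ell',f(x)\rangle=0$, where $f(x)=0$ is allowed. Then*

$$f'(x)^*\ell'=a\,\ell,\qquad a\neq0,\qquad \ell=(1,p),\qquad \|p\|\le H,\qquad \langle\ell,x\rangle=0.$$

*Moreover, with $r=\|f(x)_y\|/|a|$, the following holds.*

*(i) If $|h|\le1-g/2$, then $a<0$ and*

$$\|p\|^2\le\rho^2\|p'\|^2+\frac g4,\qquad r\le\Bigl(1-\frac g2\Bigr)\Bigl(1+O\Bigl(\frac{\gamma}{(1-h^2)^2}\Bigr)\Bigr).$$

*(ii) If $|h|>1-g/2$, then $a>0$ and*

$$r=O\Bigl(\frac{\gamma}{(1-\rho\|p'\|)^2}\Bigr).$$

*Proof.* Homogeneity gives $f'(x)x=f(x)$, so $f'(x)^*\ell'$ is orthogonal to x. Any vector $(1,p)$ orthogonal to x satisfies

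$$p=-hy+u,\qquad u\perp y,\qquad \|p\|^2=h^2+\|u\|^2. \tag{9}$$

(i) Put $d=1-h^2\ge g/2$. Then $\gamma/d=O(\kappa g)$, $\gamma/d^2=O(\kappa)$ and $0<\mu\le2/d$. Since $\langle\ell',f(x)\rangle=0$, we have $F'(x)^*\ell'=\mu f'(x)^*\ell'$. Hence we may replace f by F without changing p, r or the sign of a.

Differentiating μ and using $\mu d=h^2+m$ gives

$$\nabla\mu=\frac{2(1+\mu)h}{d}\,(1,-hy)+\frac2d\,(0,Cy-my).$$

It follows from (8) that

$$\begin{aligned}F'(x)^*\ell'&=B\ell'+(\mu I-B)E^*\ell'+\langle\ell',Ex\rangle\nabla\mu\\&=-\bigl[(1,-Cp')+O(\gamma/d)\bigr]-\eta\,(1,-hy),\end{aligned}$$

where $\eta=O(\gamma/d^2)$ is a scalar. Write the bracket as $b(1,\tilde p)$. Then

$$b=1+O(\gamma/d),\qquad \|\tilde p\|\le\rho\|p'\|+O(\kappa g)\le1.$$

The bracket is orthogonal to x, because $F'(x)^*\ell'$ and $(1,-hy)$ are. By (9), $\tilde p=-hy+\tilde u$ with $\tilde u\perp y$ and $\|\tilde u\|^2\le d$. Thus

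$$a=-(b+\eta)=-1+O(\gamma/d^2)<0,\qquad p=-hy+\frac{b}{b+\eta}\,\tilde u.$$

This yields

$$\|p\|^2=\|\tilde p\|^2+O(\gamma/d^2)\|\tilde u\|^2\le\rho^2\|p'\|^2+O(\kappa g).$$

For small κ we obtain the asserted bound on p, and in particular $\|p\|<1$. The bound on r follows from $\|F(x)_y\|\le\rho+O(\gamma/d)\le1-g/2$.

(ii) Put $\Delta=1-\rho\|p'\|\ge0.9g$ and

$$D=\langle\ell',(I-E)Bx\rangle=-h+\langle Cp',y\rangle+O(\gamma). \tag{10}$$

Then $D=O(1)$, the signs of D and h are opposite, and

$$|D|\ge\Delta-g/2-O(\gamma)\ge\Delta/3\ge0.3g.$$

By (7), the hypothesis $\langle\ell',f(x)\rangle=0$ says that $\nu D=-\langle\ell',Ex\rangle$. Hence

$$\nu=O(\gamma/|D|),\qquad f(x)=O(\gamma/|D|),\qquad 1-h^2=\nu(h^2+m)=O(\kappa g). \tag{11}$$

Let $\omega=2h/(h^2+m)$. As $1/2<|h|\le1.1$, we have $0.8\le|\omega|\le4$ and

$$\nabla\nu=\frac{2}{h^2+m}\bigl[(-h,y)-\nu(h,Cy)\bigr]=-\omega\,(1,-hy)+O(|\nu|).$$

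Differentiating (7) therefore gives

$$f'(x)^*\ell'=-D\omega\,(1,-hy)-\nu\,(1,-Cp')+O(\gamma). \tag{12}$$

The first component is $a=|D\omega|+O(\gamma/|D|)\ge|D|/2$, because $\gamma/D^2=O(\kappa)$. Together with (11), this proves $r=O(\gamma/D^2)=O(\gamma/\Delta^2)$.

It remains to bound p. Let P be the orthogonal projector onto the complement of y. Since $\|Cp'\|\le\rho H<|h|$, equation (10) implies

$$\|PCp'\|^2\le h^2-\langle Cp',y\rangle^2=O(|D|).$$

By (12), the vector u in (9) satisfies

$$au=\nu PCp'+O(\gamma)=O(\gamma|D|^{-1/2}).$$

Thus $\|u\|^2=O(\gamma^2/|D|^3)=O(\kappa^2g)$. From (9) and (11) we conclude that $\|p\|^2\le1+O(\kappa g)\le H^2$. □

*Proof of Theorem 2.3.* (a) We show that a cone about $x_1$ consists of convergent starting vectors, and then that almost every orbit enters it.

*Step 1: the cone $|s|>H\|y\|$.* Normalize a vector of this cone to $x=(1,y)$ and put $t=\|y\|$. Then $1-t\ge g/11$ and

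$$\mu+1=-\frac{t^2+m}{1-t^2}=O(t/g),\qquad (\mu I-C)y=O(t/g).$$

By (8), $F(x)=(-1,Cy)+O(\kappa gt)$. For small κ the next iterate is nonzero, and its ratio $\|y\|/|s|$ is at most $(1-g/2)t$. So the iterates stay in the cone and converge in direction to $x_1$.

*Step 2: coding the other orbits.* Every nonzero vector outside the cone is a positive multiple of a point of the strip

$$\Sigma=\{(h,y);\ |h|\le H,\ \|y\|=1\}.$$

While an orbit stays there, we normalize it by

$$x^{(k+1)}=f(x^{(k)})/\|f(x^{(k)})_y\|=(h_{k+1},y_{k+1}).$$

Give a point of Σ the label 0 if $|h|\le1-g/2$. Otherwise give it the label + or −, according to the sign of h.

Fix the unit vector $y_0$ and let $h_0$ vary in $[-H,H]$. For a word $w\in\{0,+,-\}^k$, let $J_w$ be the set of $h_0$ for which $x^{(0)},\dots,x^{(k)}$ exist and lie in Σ, and the first k of them have the labels w.

For $h_0\in J_w$, the gradient of $s/\|y\|$ at $x^{(k)}$ is $(1,-h_ky_k)$. It is orthogonal to $x^{(k)}$, so Lemma 2.5 applies successively at $x^{(k-1)},\dots,x^{(0)}$. By the orthogonality relations, the derivatives of the normalizing factors drop out of the chain rule. With the numbers $a_i$ and $r_i$ supplied by the lemma at $x^{(i)}$, we get

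$$\frac{dh_k}{dh_0}=\prod_{i=0}^{k-1}\frac{\operatorname{sign}a_i}{r_i}. \tag{13}$$

The sign of this derivative depends only on w.

We claim that each $J_w$ is an interval, possibly empty or a single point. This is clear for the empty word. Suppose it holds for w. By (13), $h_k$ is strictly monotone on $J_w$. Hence prescribing the label of $x^{(k)}$ selects a subinterval $J'$. On $J'$ consider the continuous functions

$$\varphi_\pm=z_s\mp H\|z_y\|,\qquad z=f(x^{(k)}).$$

The next iterate lies in Σ exactly if $\varphi_+\le0\le\varphi_-$ and $z\ne0$.

Let $\dot z=dz/dh_0$. If $\ell'=(1,p')$ is orthogonal to z and $\|p'\|\le H$, the same backward application of the lemma shows that

$$\chi\,\langle\ell',\dot z\rangle>0, \tag{14}$$

with a sign χ which is constant on $J'$. There are two kinds of zeros of $\varphi_\pm$.

- At a zero with $z\ne0$, take $p'=\mp Hz_y/\|z_y\|$. Then (14) says that $\chi\varphi_\pm$ has a positive derivative.
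- At a point with $z=0$, (14) holds for all $\|p'\|\le H$. Hence $\chi\dot z_s>H\|\dot z_y\|$, and both one-sided derivatives of $\chi\varphi_\pm$ are positive.

Thus each of $\chi\varphi_\pm$ passes from negative to positive values at every zero, and so has at most one zero. The set $\{\varphi_+\le0\le\varphi_-\}$ is therefore an interval. If it contains a point with $z=0$, it consists of that point alone. This proves the claim. It also shows that only countably many values of $h_0$ lead to a zero iterate.

By (13), the length of $J_w$ satisfies

$$|J_w|\le2H\sup_{J_w}\prod_{i=0}^{k-1}r_i. \tag{15}$$

*Step 3: summing the lengths.* Put $\delta_j=(1-\rho^j)/2$ for $j\ge1$. Since $\rho^j\le1/(1+gj)$,

$$\gamma\,\delta_j^{-2}\le8\kappa\,(g^2+j^{-2}). \tag{16}$$

Start from a vector $(1,p')$ with $\|p'\|\le H$, and move backward through $j\geq1$ consecutive points with label 0. The resulting vector $(1,p)$ satisfies

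$$\|p\|^2\le1-\delta_j. \tag{17}$$

Indeed, this follows by induction from Lemma 2.5(i), because

$$\rho^2H^2+g/4\le1-\delta_1,\qquad \rho^2(1-\delta_j)+g/4\le\rho(1-\delta_j)+g/2=1-\delta_{j+1}.$$

By (9) and (17), the ith of these points, counted backward, has $1-h^2\ge\delta_i$. Using (16), we find that the product of the j factors r is at most

$$\exp\bigl(-gj/2+O(\kappa)(g^2j+1)\bigr)\le2e^{-gj/4}. \tag{18}$$

Suppose that these j points are preceded by a point with label + or −. When Lemma 2.5(ii) is applied there, (17) gives

$$1-\rho\|p'\|\ge g+\rho\delta_j/2\ge\delta_{j+1}/2.$$

The lower bound $\delta_{j+1}/2$ also holds for $j=0$, since $1-\rho H\ge0.9g$. By (16) and (18), a block consisting of one sign followed by $j\ge0$ zeros thus contributes a factor of at most

$$b_j=K\kappa\,\bigl(g^2+(j+1)^{-2}\bigr)e^{-gj/4}$$

to (15), where K is absolute. At the first point of the block we have $\|p\|\le H$, so the argument can be repeated for the preceding block. Moreover, $\sum_{j\ge0}b_j=O(\kappa)\le1/4$ for small κ.

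Every word is, in exactly one way, a possibly empty string of zeros followed by $N\ge0$ such blocks. Summing (15) over the words of all lengths gives

$$\sum_w|J_w|\le2H\sum_{j\ge0}2e^{-gj/4}\ \sum_{N\ge0}\Bigl(2\sum_{j\ge0}b_j\Bigr)^N=O(1/g).$$

So the total length of the sets $J_w$ with w of length k tends to zero as $k\to\infty$. The values $h_0$ whose orbits stay in Σ forever form a null set. Apart from the countably many values found in Step 2, all other orbits enter the cone of Step 1. Since $y_0$ was arbitrary, homogeneity and Fubini's theorem prove (a).

(b) For the matrix (6) we have $E=\operatorname{diag}(\gamma,0)$, so $\gamma(T)=\gamma$. Let $x=(h,y)$ with $\|y\|=1$ and $|h|<1$. By (8), the normalized step is

$$h'=-\frac{h}{\|Cy\|}\Bigl(1-\frac{\gamma(1+m)}{1-h^2}\Bigr),\qquad y'=\frac{Cy}{\|Cy\|}. \tag{19}$$

Let Y be the eigenspace of A for $\lambda_2$, on which $C=\rho I$. For $y\in Y$, equation (19) reads $y'=y$ and $h'=-\psi(h)$, where

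$$\psi(h)=\frac h\rho\Bigl(1-\frac{\gamma(1+\rho)}{1-h^2}\Bigr).$$

This odd function has a fixed point $h_*\in(0,1)$, with

$$h_*^2=1-\gamma\,\frac{1+\rho}{1-\rho},\qquad \psi'(h_*)=1-\frac{2(1-\rho)h_*^2}{\rho(1-h_*^2)}. \tag{20}$$

Thus the vectors $(\pm h_*,y)$ form a cycle of period two, and neither is an eigenvector. By (20), $|\psi'(h_*)|<1$ holds exactly if $h_*^2<\rho$, that is, if $\gamma>(1-\rho)^2/(1+\rho)$.

Assume this inequality, and choose a small closed interval about $h_*$ which ψ contracts into its interior. The second equation in (19) is the power method for C and does not involve h. If $y_0$ is close to Y, the vectors $y_k$ stay close to Y and converge to a unit vector in Y. The maps $|h_k|\mapsto|h_{k+1}|$ are then uniform contractions of the chosen interval into itself, and they converge uniformly to ψ. Hence $|h_k|\to h_*$, with alternating signs of $h_k$, for an open set of starting vectors. □

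The theorems concern the iteration (1) with a fixed shift and unit step length. They make no statement about variants which use a Rayleigh–Ritz step. We have not determined the best constants in (4), and the open set in Theorem 2.1 may be small. The open set in Theorem 2.3(b), however, can contain most starting vectors.

**Remark 2.6.** *In the setting of Theorem 2.3, linearizing (8) at $x_1$ gives a local convergence factor of at most $\rho+\gamma(T)(1+\rho)$. A local analysis therefore admits every $\gamma(T)<(1-\rho)/(1+\rho)$. By (4), this exceeds the critical tolerance by a factor of order $1/(1-\rho)$.*

*For an example, let $\lambda_2=\dots=\lambda_n$ and take $\gamma=(1-\rho)^2$ in (6). Then $h_*=\rho$ and $\psi'(\rho)=(1-\rho)/(1+\rho)>0$. As ψ is strictly concave on $[0,1)$, it is increasing on $[0,\rho]$ and satisfies $\psi(h)>h$ on $(0,\rho)$. Every starting vector with $0<|h_0|\le\rho$ is therefore attracted by a cycle. For fixed ρ and a standard Gaussian starting vector, the probability of this event tends to one as $n\to\infty$. For $\rho=0.9$, this preconditioner has an error of one per cent and leaves the local convergence factor at $x_1$ equal to 0.9. Yet in large dimension it fails from nearly every random start.*
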